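# One Placement for Many Demands: Class-Constrained Knapsacks under $d$ Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class-constrained multiple knapsack problem with unit items, when the compartments are allocated once and must then serve $d$ scenarios. Each scenario has its own demands and volumes. For $d=1$, Shachnai and Tamir showed that one extra compartment per knapsack lets a polynomial time algorithm match the optimum. Treating the scenarios separately multiplies the number of compartments by $d$. We show that an additive term depending only on $d$ suffices.

For arbitrary knapsacks, any utilization targets that a legal allocation meets can be met with $O(d^2)$ extra compartments per knapsack, in time $2^{O(d)}$ times a polynomial. The recent algorithm for the Komlós problem lowers this to $O(d^{3/2})$ in the real-RAM model. With $d-1$ extra compartments the task is NP-hard, and the exponential dependence on $d$ is necessary under the Exponential Time Hypothesis.

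We also prove a sharp existence theorem for volumes that do not depend on the scenario and whose total covers the demand. If there are $M$ types and knapsack $j$ has a fraction $\lambda_j$ of the total volume, then $\lceil\lambda_jM\rceil+d$ compartments suffice to pack all items in every scenario. The term $d$ cannot be replaced by $d-1$.

**Key Words.** Knapsack, Data placement, Dual approximation, Robustness, Discrepancy, Fixed points.

## 1. Introduction

**1.1. Problem Statement.** In the *class-constrained multiple knapsack problem* (CMKP) of Shachnai and Tamir [20], unit items of $M$ types are packed into $N$ knapsacks. Knapsack $j$ has a volume and $C_j$ compartments, and each type that it holds occupies one compartment. We consider $d$ *scenarios*. In scenario $k$ there are $a_{ik}$ items of type $i$, and knapsack $j$ has volume $V_{jk}$. All these numbers are nonnegative integers.

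A *layout* $I$ specifies which types have a compartment in each knapsack. It is *legal* if knapsack $j$ uses at most $C_j$ compartments, for every $j$. It has *excess* $e$ if knapsack $j$ uses at most $C_j+e$, for every $j$. The layout is common to all scenarios, while the quantities packed may differ.

The *utilization* $u_k(I)$ is the largest number of items that can be packed under $I$ in scenario $k$. The layout *meets the targets* $T_1,\dots,T_d$ (nonnegative integers) if $u_k(I)\ge T_k$ for all $k$. It is *perfect* if all items can be packed in every scenario.

The volumes are *steady* if $V_{jk}=V_j>0$ for all $k$. In this case we write $V=\sum_jV_j$ and $\lambda_j=V_j/V$.

**1.2. Storage Management under Changing Demand.** In a multimedia-on-demand (MOD) system, a type is a file, an item is a request, and a knapsack is a disk. Compartments measure storage and volume measures bandwidth. Redirecting a request is cheap, but copying a file is slow. One would therefore like a single arrangement of the files that works in the morning, in the evening, and after a failure. We ask how much spare storage is needed to find one.

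**1.3. Related Work.** Two main theorems are proved in [20], both for $d=1$.

1. If the ratio $V_j/C_j$ is uniform and the total volume covers the demand, then $M+N-1$ compartments in total suffice for a perfect layout.
2. For arbitrary knapsacks, a layout of excess 1 with at least the optimal utilization can be found in polynomial time.

Both proofs move a window along the list of types sorted by size. With several scenarios there is no common order in which to sort.

Later work on one scenario includes tight bounds and an approximation scheme for uniform ratio [10], and approximation schemes for identical machines [14], [15]. Changing demand is listed as an open direction in [20], and it has been addressed by moving files or connections [2], [21]. Fixed sparse layouts for uncertain demand are studied under the name of process flexibility [16], [5], typically with the aim of serving nearly all of a random demand. For $d\ge2$ and arbitrary knapsacks, the best bound we know that loses no utilization is $d(C_j+1)$ compartments, obtained by applying [20] to each scenario.

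The closest result to our existence theorem is geometric. Dobbins [6] proved that every point of an $Nk$-dimensional polytope is the barycenter of $N$ points in its $k$-faces. This implies our existence theorem for *identical* knapsacks. The proofs in [6] and [4] rely on the symmetry among the $N$ points. Dobbins and Frick [7] handle certain special unequal weights, and show that the same statement fails for general weights.

We borrow several ideas. Combining the distance to a skeleton with the pigeonhole principle comes from [4]. A fixed-point argument over the weights of a perturbed linear program is used in fair division by Igarashi and Meunier [12]. Charging a rounding error to a preceding group of larger items is familiar from [18] and [22]. We also use the moving window of [20] and the discrepancy results of [3], [11], and [19].

**1.4. Our Results.**

- For arbitrary knapsacks, any targets met by a legal layout can be met with excess $O(d^2)$, in time $2^{O(d)}$ times a polynomial. Using [11], the excess is $O(d^{3/2})$ in the real-RAM model. The excess does not depend on $M$, $N$, the volumes, or the numbers of compartments (Theorem 4.1).
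- For every fixed $d$, excess $d-1$ is NP-hard to achieve, even for identical knapsacks. When volumes may depend on the scenario, no excess polynomial in $d$ can be achieved in time $2^{o(d)}$ times a polynomial, assuming the Exponential Time Hypothesis (ETH) (Theorem 2.2).
- For steady volumes and at most $V$ items per scenario, $\lceil\lambda_jM\rceil+d$ compartments suffice for a perfect layout, and the term $d$ is optimal (Theorems 3.1 and 3.6). The proof is not algorithmic. It also gives a barycenter theorem for arbitrary weights, in terms of the number of facets (Corollary 3.5).
- For steady volumes with uniform ratio, excess $5d+4$ can be achieved in time polynomial also in $d$. This is optimal up to a constant factor unless P = NP (Corollary 3.8).

Section 2 contains a rounding tool and the hardness results. Section 3 treats steady volumes, and Section 4 treats the general problem. Section 5 returns to MOD systems, and Section 6 lists open questions.

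## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ denotes the all-ones vector. A *quantity matrix* for layout $I$ and scenario $k$ is a nonnegative matrix $Q^k$ with row sums at most $a_{ik}$ and column sums at most $V_{jk}$, such that $Q^k_{ij}>0$ only if type $i$ has a compartment in knapsack $j$. Computing $u_k(I)$ is a maximum flow problem with integer capacities. Hence any *real* quantity matrix gives a lower bound on $u_k(I)$. We use this throughout.

**2.1. Averaging the Scenarios Fails.** Take $d$ knapsacks, each with volume $C$ and $C$ compartments, where $d$ divides $C$. Take $d$ groups of $C$ types. In scenario $k$, each type of group $k$ has $d$ items and the other types have none.

Giving knapsack $k$ to group $k$ is perfect for the average demand, yet it packs only a fraction $1/d$ of the items in each scenario. Giving each knapsack $C/d$ types from each group is legal and perfect.

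**2.2. A Rounding Tool.** We use two signing theorems for vectors $v_1,\dots,v_m$. Each provides signs $\varepsilon_f\in\{-1,1\}$.

- **Beck and Fiala [3].** If all $\|v_f\|_1\le1$, then signs with $\|\sum_f\varepsilon_fv_f\|_\infty\le2$ can be found in polynomial time.
- **Guo, Fang, and Lu [11]** (see also [1]). There is an absolute constant $\kappa$ such that, if all $\|v_f\|_2\le1$, then signs with $\|\sum_f\varepsilon_fv_f\|_\infty\le\kappa$ can be found in polynomial time on a unit-cost real RAM.

The next lemma follows by the bit-by-bit method of [19].

**LEMMA 2.1.** *Let $H$ be a matrix with entries in $[0,1]$ and column sums at most $t$, whose columns are partitioned into groups. Let $z\ge0$ sum to 1 on each group. In polynomial time we can find a 0–1 vector $z'$, with exactly one 1 in each group, such that $\|H(z'-z)\|_\infty\le4t+1$. On a real RAM we can achieve the bound $\kappa\sqrt{2t}+1$.*

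PROOF. Choose the least $L$ such that $2^L$ is at least the number of columns. Round each entry of $z$ to an adjacent multiple of $2^{-L}$, preserving the group sums. Each coordinate of $Hz$ changes by at most 1.

For $h=L,\dots,1$, suppose that all entries are multiples of $2^{-h}$. Each group contains an even number of odd multiples, which we arrange in pairs $(f,g)$. The difference of columns $f$ and $g$ has $\ell_1$-norm at most $2t$ and $\ell_2$-norm at most $\sqrt{2t}$. Apply a signing theorem to these differences. If $(f,g)$ receives the sign $\varepsilon$, add $\varepsilon2^{-h}$ to $z_f$ and subtract it from $z_g$.

The entries are now nonnegative multiples of $2^{-(h-1)}$, with the same group sums. Each coordinate of $Hz$ has changed by at most $2^{-h}\cdot4t$, or $2^{-h}\kappa\sqrt{2t}$, respectively. Summing over $h$ gives the lemma. □

**2.3. Hardness.** In the *gap problem with excess $e$* we must distinguish instances that have a legal perfect layout from instances that have no perfect layout of excess $e$.

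**THEOREM 2.2.**

(a) *For every fixed $d\ge1$, the gap problem with excess $d-1$ is NP-hard, even for identical knapsacks with steady volumes.*

(b) *Let $d$ be part of the input, let the volumes depend on the scenario, and let $e$ be any fixed polynomial with nonnegative integer coefficients. The gap problem with excess $e(d)$ is NP-hard. Under ETH it cannot be solved in time $2^{o(d)}$ times a polynomial.*

PROOF. (a) We reduce from Partition into halves of equal cardinality [8]. The input consists of positive integers $s_1,\dots,s_{2m}$ with sum $2B$. After adding a large constant to each number, we may assume that every subset with sum $B$ has $m$ elements.

Let $N=d+2$ and $g_h=(2B+1)^h$ for $h\in[N]$. Subscripts are taken modulo $N$. Put $Z=2B\sum_hg_h$ and $W=Z+1$. A *block* consists of the following $N(2m+1)$ types:

- for each $h\in[N]$, a *copy* of the input, with sizes $s_1g_h,\dots,s_{2m}g_h$;
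- for each $j\in[N]$, a *filler* of size $W-B(g_j+g_{j+1})$.

The total size of a block is $NW$. The instance has $d$ disjoint blocks. Block $k$ has these sizes in scenario $k$ and is empty in the other scenarios. Every knapsack has volume $W$ and $C=d(2m+1)$ compartments.

Suppose that a partition exists. From each block, give knapsack $j$ filler $j$, the first half of copy $j$, and the second half of copy $j+1$. This layout is legal and perfect.

Suppose that no partition exists, and consider any perfect layout. In scenario $k$ all knapsacks are full. Join each knapsack to the types of block $k$ from which it packs items. We claim that this graph is connected.

Otherwise, some component has $r$ knapsacks, where $0<r<N$. Let $J$ index its fillers, and let $\sigma_hg_h$ be the total size of its types from copy $h$. Then
$$rW=|J|W-\sum_{j\in J}B(g_j+g_{j+1})+\sum_h\sigma_hg_h .$$
Both sums lie in $[0,Z]$, so $|J|=r$ and the sums are equal. Comparing digits in base $2B+1$ gives $\sigma_h=B\,|J\cap\{h-1,h\}|$. Since $J$ is a nonempty proper subset of $[N]$, some $\sigma_h$ equals $B$, a contradiction.

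Each block therefore uses at least $N(2m+1)+N-1$ compartments. The total is at least $NC+d(N-1)>N(C+d-1)$.

(b) We reduce from Not-All-Equal 3SAT [8] with $n$ variables and $m$ clauses. Under ETH this problem has no $2^{o(n+m)}$ algorithm, by [13] and the standard linear-size reduction from 3SAT.

There is one knapsack for each of the $2n$ literals. Form $d=n+2m$ sets of literals: each pair $\{x,\bar x\}$, each clause, and each clause with all its literals negated. Let $M=2n(e(d)+1)$ and $C_j=M/2$. In scenario $k$ every type has one item, the knapsacks in the $k$th set have volume $M$, and the others have volume 0. A layout is perfect exactly when, for each type, the knapsacks holding it meet all $d$ sets.

Given a not-all-equal assignment, store half of the types on all true literals and the other half on all false literals. This is legal and perfect. If there is no such assignment, every type needs at least $n+1$ knapsacks. The total is then at least $M(n+1)>2n(M/2+e(d))$. □

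## 3. Finding a Perfect Layout

In this section the volumes are steady. For $J\subseteq[N]$ we write $\lambda(J)=\sum_{j\in J}\lambda_j$.

**3.1. A Condition for the Existence of a Perfect Layout.**

**THEOREM 3.1.** *Suppose that the volumes are steady and that each scenario has at most $V$ items. If $C_j\ge\lceil\lambda_jM\rceil+d$ for all $j$, then a legal perfect layout exists. It can be chosen to pack every nonnegative integer demand vector with at most $V$ items that lies in the linear span of the $d$ given demand vectors.*

We derive this from a statement about polyhedra. Let $A$ be a real matrix with $M$ columns, and let $\lambda_1,\dots,\lambda_N$ be positive reals with sum 1. Define
$$P_j=\{y\in\mathbb R^M: y\ge0,\ Ay=\lambda_jA\mathbf 1\}.$$
A *split* is a tuple $x=(x_1,\dots,x_N)$ with $x_j\in P_j$ and $\sum_jx_j=\mathbf 1$. For example, $x_j=\lambda_j\mathbf 1$ is a split. We write $x_{ij}$ for coordinate $i$ of $x_j$. The smallest face of $P_j$ containing a point $y$ has direction space
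$$E(y)=\{v: Av=0,\ \operatorname{supp}v\subseteq\operatorname{supp}y\}.$$

**THEOREM 3.2.** *There is a split with $\dim E(x_j)\le\lceil\lambda_jM\rceil$ for every $j$.*

PROOF. We give each knapsack a weight and a linear cost, and we minimize the weighted cost over all splits. We show that at an optimum, some knapsack of positive weight satisfies its bound. We then find weights that are positive only on the knapsacks farthest from satisfying their bounds.

Let $X$ be the polytope of splits. For nonempty $J\subseteq[N]$, let $X_J$ be its projection onto the vectors $x_J=(x_j)_{j\in J}$. If $J\ne[N]$, then
$$X_J=\Big\{x_J:\ x_j\in P_j\text{ for }j\in J,\ \sum_{j\in J}x_j\le\mathbf 1\Big\}.\tag{1}$$
Indeed, given such an $x_J$, put $\mu=1-\lambda(J)$ and $\rho=\mathbf 1-\sum_{j\in J}x_j$. Then $A\rho=\mu A\mathbf 1$, so the vectors $x_l=(\lambda_l/\mu)\rho$ for $l\notin J$ complete a split.

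Let $\eta=1/(2M)$.

**CLAIM 3.3.** *There are vectors $c_1,\dots,c_N\in[1,1+\eta]^M$ with the following property. For every nonempty $J$ and all positive weights $(w_j)_{j\in J}$, the minimizers of $\sum_{j\in J}w_j\langle c_j,x_j\rangle$ over $X_J$ form a face of dimension at most $|J|-1$.*

PROOF. Fix $J$ with $|J|=r$, and fix a face of $X_J$ whose direction space $F$ has dimension at least $r$. Normalize the weights to sum to 1. If the objective is constant on this face, then $(w_jc_j)_{j\in J}\in F^\perp$. Hence $(c_j)_{j\in J}$ lies in the image of the smooth map $(v,w)\mapsto(v_j/w_j)_{j\in J}$, where $v\in F^\perp$ and $w$ ranges over the open simplex.

The domain of this map has dimension at most $(rM-r)+(r-1)<rM$, so its image has measure zero. There are finitely many sets $J$ and faces. Thus almost every choice of the $c_j$ works. □

Fix such vectors. Let $\Sigma=\{w\in\mathbb R^N:w\ge0,\ \sum_jw_j=1\}$.

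**CLAIM 3.4.** *Let $w\in\Sigma$, and let $x$ minimize $\sum_jw_j\langle c_j,x_j\rangle$ over $X$. Then some $j$ with $w_j>0$ satisfies $\dim E(x_j)\le\lceil\lambda_jM\rceil$.*

PROOF. Let $J=\operatorname{supp}w$. Then $x_J$ is a minimizer over $X_J$. Let $Z=\{i:\sum_{j\in J}x_{ij}=1\}$ be the set of types exhausted by $J$. We first show that
$$|Z|\le\sum_{j\in J}\lceil\lambda_jM\rceil.\tag{2}$$
This is clear if $J=[N]$. Otherwise define $\mu$ and $\rho$ as above, and take any $j\in J$. By (1), replacing $x_j$ by $(1-\varepsilon)x_j+\varepsilon(\lambda_j/\mu)\rho$ keeps us in $X_J$ for small $\varepsilon>0$. Optimality gives $\langle c_j,x_j\rangle\le(\lambda_j/\mu)\langle c_j,\rho\rangle$, and hence
$$\mu\|x_j\|_1\le(1+\eta)\lambda_j\|\rho\|_1 .$$
Put $\sigma=\sum_{j\in J}\|x_j\|_1=M-\|\rho\|_1$. Summing over $J$ gives $\mu\sigma\le(1+\eta)\lambda(J)(M-\sigma)$. Since $\mu+\lambda(J)=1$, we obtain $\sigma\le\lambda(J)M+\eta M=\lambda(J)M+\frac12$. As $|Z|\le\sigma$ and both sides of (2) are integers, (2) follows.

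Now consider the tuples $v=(v_j)_{j\in J}$ with $v_j\in E(x_j)$ and $\sum_{j\in J}v_{ij}=0$ for all $i\in Z$. They form a space of dimension at least $\sum_{j\in J}\dim E(x_j)-|Z|$. For each such $v$, both points $x_J\pm\varepsilon v$ lie in $X_J$ when $\varepsilon$ is small, so both are minimizers. By Claim 3.3 and (2),
$$\sum_{j\in J}\dim E(x_j)\le\sum_{j\in J}\lceil\lambda_jM\rceil+|J|-1 .$$
Hence not all members of $J$ can exceed their bounds. □

Let $\varphi_j(x)$ be the distance from $x_j$ to the union of the faces of $P_j$ of dimension at most $\lceil\lambda_jM\rceil$. This union is closed, and it is nonempty because $P_j$ has a vertex. So $\varphi_j$ is continuous, and it vanishes exactly when $x_j$ satisfies its bound.

Map each $(x,w)\in X\times\Sigma$ to the set
$$\operatorname*{argmin}_{x'\in X}\sum_jw_j\langle c_j,x'_j\rangle\ \times\ \operatorname*{argmax}_{w'\in\Sigma}\sum_jw'_j\varphi_j(x).$$
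The domain is compact and convex, the values are nonempty and convex, and the graph is closed. By Kakutani's theorem [17], some $(x,w)$ belongs to its own image.

At this point, every $j$ with $w_j>0$ maximizes $\varphi_j(x)$. By Claim 3.4, one such $j$ has $\varphi_j(x)=0$. Hence $\varphi_j(x)=0$ for all $j$. □

PROOF OF THEOREM 3.1. Let the rows of $A$ be the $d$ demand vectors, and take the split from Theorem 3.2. Give type $i$ a compartment in knapsack $j$ when $x_{ij}>0$. Since $\dim E(x_j)\ge|\operatorname{supp}x_j|-d$, this layout is legal.

Let $a\ge0$ lie in the row space of $A$, with $\sum_ia_i\le V$. The quantities $Q_{ij}=a_ix_{ij}$ pack all items, and they load knapsack $j$ with $\lambda_j\sum_ia_i\le V_j$. □

**COROLLARY 3.5.** *Let $P$ be a polytope with $M$ facets, let $p\in P$, and let $\lambda_1,\dots,\lambda_N$ be positive with sum 1. Then $p=\sum_j\lambda_jp_j$, where each $p_j$ lies in a face of $P$ of dimension at most $\lceil\lambda_jM\rceil$.*

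PROOF. Passing to a face does not increase the number of facets, so we may assume that $p$ is in the relative interior of $P$. Map each point to its vector of facet slacks, scaled so that $p$ maps to $\mathbf 1$. This identifies $P$ affinely with $\{y\ge0:Ay=A\mathbf 1\}$ for some $A$. Take $p_j=x_j/\lambda_j$ in Theorem 3.2. □

For every choice of weights, each bound in the corollary is within 1 of optimal. Indeed, if $p$ is the center of a simplex with $M$ facets, then $p_j$ needs at least $\lceil\lambda_jM\rceil$ positive barycentric coordinates.

In contrast with the case of equal weights [6], $M$ cannot be replaced by $\dim P$. If $p$ is the center of a cube and $\lambda_1>\frac12$, then $p_1$ must be an interior point.

**3.2. The Term $d$ Is Necessary.**

**THEOREM 3.6.** *Let $M\ge d$, and let the volumes be steady with $V_j>M-d$ for all $j$. There are $d$ scenarios of $V$ items each for which every perfect layout uses at least $M+d(N-1)$ compartments. If moreover $N>d$ and all $\lambda_jM$ are integers, then Theorem 3.1 fails for these knapsacks when the term $d$ is replaced by $d-1$.*

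PROOF. In scenario $k\ge2$, all items have type $k$. In scenario 1, each of the types $d+1,\dots,M$ has one item, and the remaining items have type 1. Each type $k\le d$ has more than $V-V_j$ items in scenario $k$, for every $j$, so it needs a compartment in every knapsack. Each other type needs at least one compartment.

The total is at least $dN+M-d$. For $N>d$ this exceeds $\sum_j(\lambda_jM+d-1)=M+dN-N$. □

**3.3. A Polynomial Time Version.**

**THEOREM 3.7.** *Suppose that the volumes are steady and that each scenario has at most $V$ items. A perfect layout with at most $\lambda_jM+4(d+1)$ compartments in knapsack $j$ can be found in polynomial time, even when $d$ is part of the input.*

PROOF. Let $A$ be as in the proof of Theorem 3.1. Build a Huffman tree on the weights $\lambda_j$ by repeatedly merging the two lightest nodes. Let $\lambda(v)$ be the weight of node $v$. The sibling of the parent of $v$ weighs at least $\lambda(v)$, so the grandparent weighs at least $2\lambda(v)$. Hence the sum of $1/\lambda(v)$ along the path from leaf $j$ to the root is at most $4/\lambda_j$.

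We move a frontier down the tree. Each frontier node $v$ has a set $S_v$ of types and a vector $y^v\ge0$ supported on $S_v$. These satisfy $Ay^v=\lambda(v)A\mathbf 1$ and $\sum_vy^v=\mathbf 1$. Initially the frontier is the root, with all $M$ types.

To replace $v$ by its children $u$ and $u'$, let $\alpha=\lambda(u)/\lambda(v)$. Find a vertex $\theta$ of
$$\Big\{\theta\in[0,1]^{S_v}:\ \sum_i\theta_i=\alpha|S_v|,\quad \sum_i\theta_iy^v_ia_{ik}=\alpha\sum_iy^v_ia_{ik}\ \text{ for all }k\Big\}.$$
This polytope contains $\alpha\mathbf 1$, and a vertex has at most $d+1$ fractional coordinates. Set $y^u_i=\theta_iy^v_i$ and $y^{u'}=y^v-y^u$. Set $S_u=\{i:\theta_i>0\}$ and $S_{u'}=\{i:\theta_i<1\}$. Then
$$\frac{|S_u|}{\lambda(u)}\le\frac{|S_v|}{\lambda(v)}+\frac{d+1}{\lambda(u)},$$
and the same holds for $u'$. At the leaves we obtain a split with $|S_j|\le\lambda_jM+4(d+1)$, and hence a perfect layout.

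To keep the numbers short, after each step we recompute the vectors $y^v$ as a basic solution of their defining linear system, with the sets $S_v$ fixed. □

**COROLLARY 3.8.** *Suppose that the volumes are steady and that $V_j/C_j$ is the same for all $j$. Given targets, in polynomial time we can either conclude that no legal layout meets them, or meet them with excess $5d+4$.*

PROOF. Let $C=\sum_jC_j$, so that $C_j=\lambda_jC$. Minimize $\sum_iy_i$ over $y\in[0,1]^M$, subject to $\sum_ia_{ik}y_i\ge T_k$ for all $k$. If a legal layout meets the targets, then all $T_k\le V$ and this program has value at most $C$. We reject if either condition fails.

An optimal vertex has at most $d$ fractional coordinates, so its support has at most $C+d$ types. For each $k$, keep exactly $T_k$ items of these types in scenario $k$, and apply Theorem 3.7. Knapsack $j$ uses at most $\lambda_j(C+d)+4(d+1)\le C_j+5d+4$ compartments. □

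## 4. Approximation Algorithm for Arbitrary Knapsacks

We now drop all assumptions on the volumes and the numbers of compartments.

**THEOREM 4.1.** *There is an algorithm, running in time $2^{O(d)}$ times a polynomial in the input length, with the following guarantees.*

(i) *Given targets, it either concludes correctly that no legal layout meets them, or returns a layout of excess $e(d)$ that meets them.*

(ii) *Given rational weights $\pi_k\ge0$, it returns a layout of excess $e(d)$ whose value $\sum_k\pi_ku_k$ is at least that of every legal layout.*

*Here $e(d)=O(d^2)$. On a real RAM, using [11], $e(d)=O(d^{3/2})$.*

PROOF. Rounding a linear relaxation leaves some knapsacks overfull and others underfull. The difficulty is to repair all these errors exactly, with few new compartments in each knapsack.

We prepare for the repair before rounding. In each scenario, every knapsack hands its largest contents to a common *pool*. We then round in such a way that the gaps left in any $r$ knapsacks can be filled from a number of pooled types proportional to $r$. Under this condition, the moving window of [20] finishes each scenario separately. We begin with this last step.

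**LEMMA 4.2.** *Let types have real sizes $b_1\ge b_2\ge\cdots\ge0$, the finite list being padded with zeros. Let $G_1\ge\cdots\ge G_n\ge0$, and let $B$ be a positive integer such that*
$$G_1+\cdots+G_r\le b_1+\cdots+b_{Br}\qquad\text{for all }r\in[n].$$
*Then in polynomial time we can give each knapsack $j$ an amount exactly $G_j$, drawn from at most $B+1$ types, without exceeding the size of any type.*

PROOF. We use induction on $n$, and we may assume that $G_1>0$. Let $h\ge0$ be the largest index with $b_{h+1}+\cdots+b_{h+B}\ge G_1$. Give knapsack 1 the whole of the types $h+2,\dots,h+B+1$, and take the missing amount $g$ from type $h+1$. We have $0<g\le b_{h+1}-b_{h+B+1}$. So the remaining list
$$b_1,\ \dots,\ b_h,\ b_{h+1}-g,\ b_{h+B+2},\ \dots$$
is still sorted.

Let $r\le n-1$. If $Br\le h$, the first $Br$ entries are unchanged, and their sum is at least $G_1+\cdots+G_r$. Otherwise their sum is $b_1+\cdots+b_{B(r+1)}-G_1$. In both cases the sum is at least $G_2+\cdots+G_{r+1}$, so induction applies. □

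THE ALGORITHM. Let $\Delta$ be the bound of Lemma 2.1 for $t=5d/2$, rounded up. Thus $\Delta=10d+1$, or $\Delta=\lceil\kappa\sqrt{5d}\,\rceil+1$ on a real RAM. Add a dummy knapsack $n=N+1$ for the unpacked items. It has $M$ compartments, and its volume in scenario $k$ is $\sum_ia_{ik}$.

*Step 1: Solve a relaxation.* A *route* is a vector $\omega\in[n]^d$, which names one knapsack for each scenario. We write $j\in\omega$ if $\omega_k=j$ for some $k$. Consider variables $z_{i\omega}\ge0$ satisfying, for all $i$, $j$, and $k$,
$$\sum_\omega z_{i\omega}=1,\qquad \sum_i\sum_{\omega:\,j\in\omega}z_{i\omega}\le C_j,\qquad L_{jk}:=\sum_i\sum_{\omega:\,\omega_k=j}a_{ik}z_{i\omega}\le V_{jk}.$$
In case (i) we also require $\sum_{j\le N}L_{jk}\ge T_k$, and we reject if the program is infeasible. In case (ii) we maximize $\sum_k\pi_k\sum_{j\le N}L_{jk}$.

To see that this is a relaxation, take a legal layout with quantity matrices $Q^k$. Draw a random route for type $i$ as follows. Independently for each $k$, let $\omega_k=j\le N$ with probability $Q^k_{ij}/a_{ik}$, and let $\omega_k=n$ otherwise. (If $a_{ik}=0$, let $\omega_k=n$.) The route contains $j\le N$ only if $i$ has a compartment in $j$. So the route probabilities satisfy the constraints and reproduce the loads.

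To solve the program, form a graph with nodes $(j,S)$, where $0\le j\le n$ and $S\subseteq[d]$. It has an arc from $(j-1,S)$ to $(j,S')$ whenever $S\subseteq S'$, meaning that the scenarios in $S'\setminus S$ are sent to knapsack $j$. Routes correspond to paths from $(0,\emptyset)$ to $(n,[d])$. Represent each type by a unit flow on these $3^dn$ arcs. All constraints are linear in the flows, and path decomposition yields at most $3^dn$ routes per type.

Call each pair $(i,\omega)$ with $z_{i\omega}>0$ a *fragment*. A fragment $f$ has a type $i$, a route $\omega(f)$, a *mass* $z_f$, and *sizes* $a_{fk}=a_{ik}$. In scenario $k$, the *volume* of a set of fragments is the sum of their values $a_{fk}z_f$. We may cut a fragment into two copies that share its mass. The copies inherit its route and its membership in all sets already defined.

*Step 2: Form the pools.* For each $j$ and $k$, sort the fragments with $\omega_k(f)=j$ by nonincreasing $a_{fk}$. Take the first $3\Delta$ units of mass, or all of it if there is less, cutting at most one fragment. Move these fragments to the *pool of scenario $k$* by setting $\omega_k(f)=*$. The other coordinates of their routes do not change.

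Let $D_{jk}$ be the volume moved, and let $W_{jk}=L_{jk}-D_{jk}$ be the volume that stays. Since the largest fragments were moved,
$$a_{fk}\le\frac{D_{jk}}{3\Delta}\qquad\text{for every }f\text{ that still has }\omega_k(f)=j.\tag{3}$$

*Step 3: Round.* Let $R$ range over the powers of two with $4\le R<8n$. For each $k$ and $R$ we define the following objects.

- Rank the knapsacks by nonincreasing $D_{jk}$. If $R<n$, let $\mathrm{Low}_{kR}$ be the set of knapsacks of rank greater than $R$, and let $\delta_{kR}$ be the value of $D_{jk}$ at rank $R$.
- Sort the pool of scenario $k$ by nonincreasing $a_{fk}$. Let $\mathrm{Head}_{kR}$ be its first $4\Delta R$ units of mass, or all of it if there is less, cutting at most one fragment. Let $\mathrm{Tail}_{kR}$ be the rest. Let $s_{kR}$ be the largest size in the tail, or 0 if the tail is empty.

We keep track of five families of linear forms in the masses. Each form has a *unit*, which is a constant computed from the present solution.

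| | Form | Unit |
|---|---|---|
| (F1) | mass of the fragments with $j\in\omega(f)$ | $1$ |
| (F2) | $W_{jk}$, the volume of the fragments with $\omega_k(f)=j$ | $D_{jk}/(3\Delta)$ |
| (F3) | $\sum_{j\in\mathrm{Low}_{kR}}W_{jk}$, for $R<n$ | $R\delta_{kR}/(3\Delta)$ |
| (F4) | mass of $\mathrm{Head}_{kR}$ | $R$ |
| (F5) | volume of $\mathrm{Tail}_{kR}$ | $Rs_{kR}$ |

By (3) and the definition of $s_{kR}$, a form with unit 0 is identically zero, and we omit it. Divide each remaining form by its unit, and let $H$ be the matrix of coefficients.

**CLAIM 4.3.** *The entries of $H$ lie in $[0,1]$, and each column sum is at most $5d/2$.*

PROOF. The forms (F1) contribute at most $d$ ones to the column of $f$. Fix a scenario $k$.

If $\omega_k(f)=j$, then by (3) the column has one entry of at most 1 from (F2). It also has an entry of at most $1/R$ from (F3) for each $R$, because $D_{jk}\le\delta_{kR}$ when $j\in\mathrm{Low}_{kR}$. If $\omega_k(f)=*$, then for each $R$ the column has one entry of at most $1/R$, from (F4) or from (F5).

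Since $\sum_R1/R\le\frac12$, each scenario contributes at most $\frac32$. □

Apply Lemma 2.1, with the fragments of each type forming a group. This *selects* one fragment of each type, and every form changes by at most $\Delta$ units.

Give each type a compartment in every knapsack on its selected route. By (F1), knapsack $j$ uses at most $C_j+\Delta$ compartments. In scenario $k$, a type whose selected route has $\omega_k=j$ is packed entirely into knapsack $j$. A type with $\omega_k=*$ is *pooled* and is not yet packed.

*Step 4: Fill the gaps.* We treat each scenario separately and omit the index $k$. Let $W'_j$ be the amount packed into knapsack $j$ in Step 3. Its *gap* is
$$G_j=L_j-W'_j=D_j+(W_j-W'_j).$$
By (F2) and (F3),
$$\tfrac23D_j\le G_j\le\tfrac43D_j,\tag{4}$$
$$\sum_{j\in\mathrm{Low}_R}G_j\ge\sum_{j\in\mathrm{Low}_R}D_j-\tfrac13R\delta_R\qquad(R<n).\tag{5}$$
In particular, the gaps are nonnegative. Every type is either packed or pooled, and $\sum_{j\le n}L_j=\sum_ia_i$. Hence the total size of the pooled types is exactly $\sum_jG_j$.

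**LEMMA 4.4.** *For every set $J$ of $r\ge1$ knapsacks, there are at most $40\Delta r$ pooled types whose total size is at least $\sum_{j\in J}G_j$.*

PROOF. Let $R$ be the power of two with $4r\le R<8r$. We use the types whose selected fragments lie in $\mathrm{Head}_R$. By (F4), there are at most $4\Delta R+\Delta R<40\Delta r$ of them.

Let $\tau$ be the total size of the other pooled types, which are those selected from $\mathrm{Tail}_R$. Since the pooled types have total size $\sum_jG_j$, it suffices to prove that
$$\tau\le\sum_{j\notin J}G_j .$$
This is clear if the tail is empty. Otherwise the pool had mass greater than $4\Delta R$ before rounding. Its mass was at most $3\Delta n$, so $R<n$. We compare both sides with $D_{\mathrm{Low}}=\sum_{j\in\mathrm{Low}_R}D_j$.

First consider the pool before rounding. The knapsacks of ranks $1,\dots,R$ contributed mass at most $3\Delta R$. The volume that they contributed is therefore at most that of the first $3\Delta R$ units of the sorted pool. So $D_{\mathrm{Low}}$ is at least the volume of the rest of the sorted pool. This rest consists of the tail and of $\Delta R$ units of the head, all of size at least $s_R$. Together with (F5), this gives
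$$\tau\le\operatorname{vol}(\mathrm{Tail}_R)+\Delta Rs_R\le D_{\mathrm{Low}} .$$

Next, suppose that $J$ has $r_1$ members of rank at most $R$ and $r_2$ members in $\mathrm{Low}_R$. By (4), each knapsack of rank at most $R$ has gap at least $\frac23\delta_R$, and each knapsack in $\mathrm{Low}_R$ has gap at most $\frac43\delta_R$. Using (5),
$$\sum_{j\notin J}G_j\ \ge\ \tfrac23(R-r_1)\delta_R+\big(D_{\mathrm{Low}}-\tfrac13R\delta_R\big)-\tfrac43r_2\delta_R\ \ge\ D_{\mathrm{Low}}+\tfrac13(R-4r)\delta_R\ \ge\ D_{\mathrm{Low}} .$$
Combining the two bounds proves the lemma. □

By Lemma 4.4, the pooled types and the gaps satisfy the hypothesis of Lemma 4.2 with $B=40\Delta$. We fill every gap exactly, opening at most $40\Delta+1$ further compartments in each knapsack.

Do this for all $d$ scenarios and discard the dummy knapsack. In scenario $k$, knapsack $j$ has load exactly $L_{jk}\le V_{jk}$. The resulting layout therefore satisfies $u_k\ge\sum_{j\le N}L_{jk}$ for all $k$, which gives (i) and (ii). Its excess is
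$$e(d)=\Delta+d(40\Delta+1).$$
This is $O(d^2)$ or $O(d^{3/2})$, according to the choice of $\Delta$. There are $O(3^dnM)$ fragments, and each step takes time polynomial in this number and the input length. □

Call a layout *$c$-fair* if, in every scenario $k$, it can pack at least $c\,a_{ik}$ items of all types $i$ at once. This extends the fairness objective of [20].

**COROLLARY 4.5.** *With $e(d)$ and the running time as in Theorem 4.1, we can find*

(a) *a layout of excess $e(d)$ that is at least as fair as every legal layout;*

(b) *if $C_j\ge b\ge1$ for all $j$, a legal layout whose value $\sum_k\pi_ku_k$ is at least $b/(b+e(d))$ times the optimum.*

PROOF. (a) To test a value $c$, replace $a_{ik}$ by $\lceil c\,a_{ik}\rceil$ and ask for a perfect layout. The algorithm returns a $c$-fair layout or shows that no legal layout is $c$-fair. The best fairness of any layout is a fraction with denominator at most $a_{\max}=\max_{i,k}a_{ik}$. Distinct such fractions differ by at least $a_{\max}^{-2}$. So it suffices to test $c=1$ and then bisect until the interval is shorter than this.

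(b) Apply Theorem 4.1(ii), and compute optimal quantity matrices $Q^k$ for its layout. In knapsack $j$, keep the $C_j$ types with the largest values of $\sum_k\pi_kQ^k_{ij}$. They carry at least a fraction $C_j/(C_j+e(d))$ of the value of that knapsack. □

## 5. Application to MOD Systems

**5.1. Several Popularity Profiles.** Consider disks whose storage is proportional to their bandwidth and is exactly enough to hold the catalogue once. By Theorem 3.1, room for $d$ more files on each disk suffices to serve any $d$ prescribed profiles, provided that each fits within the total bandwidth. No file is ever moved, and no request is rejected. With room for $4(d+1)$ more files, Theorem 3.7 finds the arrangement efficiently. Since both proofs construct a split, the same guarantees hold for any number of profiles that span a space of dimension $d$.

**5.2. Heterogeneous Disks and Failures.** Theorem 4.1 needs no relation between storage and bandwidth. A scenario may also include failures, with $V_{jk}=0$ for each failed disk. If $\pi_k$ is the probability of scenario $k$, then $e(d)$ spare slots per disk suffice to match the best expected throughput of the original system.

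We have not optimized the constants. The bound $C_j+e(d)$ improves on $d(C_j+1)$ when $d\ge2$ and $C_j$ is large compared with $\Delta$.

## 6. Discussion

For $d$ scenarios, an additive number of extra compartments depending only on $d$ is enough to match the optimum. The following questions remain open.

- For arbitrary knapsacks, our upper bound on the excess is $O(d^{3/2})$, while our hardness result only rules out an excess below $d$. Step 4 opens separate compartments for each scenario. Can they be shared, so as to give excess $O(d)$?
- Theorem 3.1 rests on a fixed-point theorem. Can a perfect layout with $\lceil\lambda_jM\rceil+d$ compartments in knapsack $j$ be found in polynomial time?
- Theorem 2.2(b) uses volumes that depend on the scenario. For steady volumes and arbitrary $C_j$, can both the excess and the running time be polynomial in $d$?
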